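# Learning to Predict the First Five Nodes of an Independent Cascade Is Hard Under Sparse LPN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A campaign with capacity $K$ records the first $K$ users that it influences, often without their times or order. We ask whether this set can be predicted efficiently from the seed set when the records come from the independent cascade model. Polynomially many records contain enough information. Nevertheless, assuming that sparse learning parity with noise (LPN) is hard, we show that for every fixed $K\ge5$, no algorithm learns a predictor within $\epsilon$ of the optimum in time $\mathrm{poly}(n,1/\epsilon)$ for all directed $n$-node networks and seed distributions. The predictor may have any form, and the hard graphs are known and acyclic. For statistical query learners we prove a superpolynomial lower bound without any assumption. The proof shows that two noisy-OR units already suffice for hardness, and the LPN reduction also covers mixtures of two logistic regressions. In contrast, we give a polynomial-time learner for every fixed $K$ when diffusion runs in continuous time on a strongly connected network with polynomially bounded rate ratios.

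## CCS CONCEPTS

• **Information systems** → **Social networks**; • **Theory of computation** → **Machine learning theory**.

## KEYWORDS

influence prediction, capacity constraints, independent cascade, hardness of learning, statistical queries

## 1 INTRODUCTION

Influence maximization selects the users from whom a message should start spreading through a social network [21]. It needs a model of the spread, which must be learned from past cascades. When infection times are recorded, the independent cascade (IC) model admits efficient estimators [6, 23, 24]. Without times, polynomial sample bounds are known [17, 23], along with efficient algorithms for trees [2] and several practical methods [14, 26]. He et al. [17] ask for efficient learners with guarantees from incomplete observations.

Chakraborty, Ranu, Mantri and De [4] added a *capacity* to this picture. An employer who can interview only $K$ candidates cares about $K$ nodes of a cascade. Their network InfluNet is trained on pairs $(S,I)$, where $S$ is a seed set and $I$ is the unordered set of the first $K$ infected nodes. They evaluate it experimentally. This leaves open whether any architecture and training procedure can be guaranteed to learn such a predictor efficiently.

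For a small capacity one might expect a positive answer. Every node that helped to infect a member of $I$ lies in $S\cup I$, so a record hides only the history of $K$ visible nodes. Moreover, the closest lower bounds need a growing number of hidden units. Daniely and Vardi [10] obtain superpolynomial hardness for $\omega(1)$ terms, halfspaces or neurons. For a fixed number $k$, their bound is the polynomial $n^{\Omega(k)}$. Hardness results for learning networks from opinion dynamics [7] require the learner to return a network, so they do not apply to a neural predictor.

### 1.1 Our contributions

We show that the answer is negative in the worst case, and that this depends on how time is modeled.

**Hardness at capacity five.** Under the sparse LPN assumption, for every fixed $K\ge5$ and exponent $C$, there is a constant accuracy that no learner reaches in time $n^C$ on all directed IC networks and seed distributions (Theorem 3). The result holds for predictors of any form. Only $K+1$ nodes of the hard graph have incoming edges. For statistical query learners, we prove an unconditional bound of $n^{\Omega((\log(1/\epsilon)/\log\log(1/\epsilon))^{1/3})}$ when $n\ge\epsilon^{-3}$ (Theorem 4). The hard seed distributions depend on the unknown edge probabilities.

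**Two units suffice.** One monotone Lipschitz unit with polynomially bounded weights is learnable under every input distribution [18]. So are sums of sigmoids when weights and inputs have unit norm [15]. We show that, under sparse LPN, a fixed function of two noisy-OR units is not learnable in polynomial time under every input distribution. Neither is a mixture of two logistic regressions with weights of magnitude at most $n$ (Theorem 6). Unlike [10], we need random labels and a small accuracy parameter. We know of no earlier superpolynomial lower bound for improperly learning a correctly specified model with a fixed number of monotone units.

**An efficient learner in continuous time.** Suppose that transmission delays are exponential, the network is strongly connected, and its positive rates lie in $[1,R]$. Then the first $K$ nodes can be predicted in time $(nR)^{O(2^K)}\epsilon^{-O(1)}$ under every seed distribution (Theorem 9). The difference is algebraic. Level sets of the outcome probabilities are algebraic in continuous time, whereas in the IC model they can be transcendental curves.

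## 2 PRELIMINARIES

This section defines the diffusion processes, the prediction task and the models of computation.

### 2.1 Information diffusion

Let $G=(V,E)$ be a directed graph on $n$ ordered nodes. A nonempty seed set $S$ is infected at time $0$. We consider two processes.

(1) **Independent cascade.** A node $u$ infected in one round makes one attempt in the next round to infect each out-neighbor $v$. The attempt succeeds independently with probability $p_{uv}\in[0,1]$. Nodes infected in the same round are ranked by the known order on $V$.

(2) **Continuous time [16].** An infected node $u$ infects each out-neighbor $v$ after an independent exponential delay of rate $\lambda_{uv}$.

In both cases, $I_S^K$ is the unordered set of the first $K$ infected nodes outside $S$, or all of them if there are fewer than $K$.

### 2.2 Top-K prediction

The learner receives independent pairs $(S,I_S^K)$, with $S$ drawn from an unknown distribution. It returns a predictor $\hat I$ that maps each seed set to at most $K$ nodes. Put $p_K(u;S)=\mathbb P(u\in I_S^K)$. The *regret* of $\hat I$ is its loss in expected overlap against the best prediction:

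$$\mathrm{Reg}(\hat I)=\mathbb E_S\Big[\max_{|I|\le K}\sum_{u\in I}p_K(u;S)-\sum_{u\in\hat I(S)}p_K(u;S)\Big].$$

For two sets of size $K$, the overlap is $K$ times the Dice coefficient. A learner *achieves regret $\epsilon$* if $\mathrm{Reg}(\hat I)\le\epsilon$ with probability at least $2/3$. Time bounds apply both to training and to evaluating the predictor.

### 2.3 Our goal

We want to decide whether regret $\epsilon$ is achievable in time $\mathrm{poly}(n,1/\epsilon)$ for fixed $K$. We use two standard frameworks for lower bounds.

A *statistical query* learner [20] submits functions of one example with values in $[-1,1]$. It receives their expectations up to an adversarial error, called the tolerance. This covers training with approximate population gradients.

For unrestricted algorithms we use noisy sparse parities. Let $\zeta\in\{\pm1\}^N$ be uniform. An *equation of arity $\kappa$* consists of a uniform ordered tuple of distinct indices $i_1,\dots,i_\kappa$ and the sign $\zeta_{i_1}\cdots\zeta_{i_\kappa}$, flipped with probability $\eta$.

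**Assumption 1 (sparse LPN).** *For every $C$ there is $\kappa\ge3$ such that the following holds for every constant $\eta\in(0,1/2)$. No polynomial-time algorithm distinguishes $N^C$ independent equations of arity $\kappa$ from equations with uniform signs, with advantage $1/4$ for all large $N$.*

Assumptions of this form are common in cryptography and learning theory [1, 3, 9, 11]. Known efficient attacks need about $N^{\kappa/2}$ equations, and statistical algorithms cannot do substantially better [12].

## 3 HARDNESS OF PREDICTING THE FIRST K NODES

We first state the lower bounds. We then describe the structure of $p_K(u;S)$ that produces them. All proofs are in Appendix A.

### 3.1 Lower bounds

The amount of data is not the obstacle, as a covering argument in the manner of [23] shows.

**Proposition 2.** *In the IC model on a known graph, a computationally unbounded learner achieves regret $\epsilon\le1/2$ from $O(K^2|E|\epsilon^{-2}\log(K|E|/\epsilon))$ pairs.*

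**Theorem 3.** *Suppose that Assumption 1 holds, and fix $K\ge5$. For every $C$ there is $\epsilon>0$ such that no learner running in time $n^C$ achieves regret $\epsilon$ on all sufficiently large directed IC networks and all seed distributions. This remains true when the graph is known and acyclic, only $K+1$ nodes have incoming edges, and the size of the seed sets is independent of $n$.*

Thus no running time $T(\epsilon)\cdot\mathrm{poly}(n)$ is possible, for any function $T$.

**Theorem 4.** *Fix $K\ge5$. There are $c_0,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-3}$. Put*

$$D=\Big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)^{1/3}.$$

*No learner making at most $n^{c_0D}$ statistical queries of tolerance $n^{-c_0D}$ achieves regret $\epsilon$ on all known acyclic $n$-node graphs, with arbitrary unknown edge probabilities and seed distributions.*

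If ties within a round are broken uniformly at random, both theorems hold for $K\ge4$.

### 3.2 Characterization of $p_K(u;S)$ on the hard graph

**Reduction to two units.** For $x\in\{0,1\}^n$ and weights $w_{1i},w_{2i}\in[0,\infty]$, define

$$h_\ell(x)=\sum_{i:x_i=1}w_{\ell i},\qquad y_\ell=e^{-h_\ell(x)}\qquad(\ell=1,2).$$

A *two-unit model with link $\Psi$* gives $x$ a label $Y\in\{0,1\}$ with mean $\Psi(y_1,y_2)$. We use the links

$$\Psi_{\rm ic}=\tfrac12(1-y_1)(1+y_2),\qquad \Psi_{\log}=\tfrac23\sigma(h_1)+\tfrac13\sigma(\ln2-h_2),$$

where $\sigma(t)=1/(1+e^{-t})$. Both have the form

$$\Psi=\psi_0+\rho\cdot(y_2-y_1-y_1y_2),\qquad \tfrac19\le\rho\le\tfrac23.\tag{1}$$

For the first, $\psi_0=\rho=1/2$. For the second, $\psi_0=2/3$ and $\rho=2/(3(1+y_1)(1+2y_2))$.

**Proposition 5.** *Let $K\ge5$, or let $K\ge4$ with uniformly random tie-breaking. There is a fixed acyclic graph consisting of one source per coordinate of $x$, a set $O$ of $K-1$ nodes, and two nodes $a,b$, with the following property. For all weights there are edge probabilities such that, whenever the seed set is the support of $x\ne0$, the set $I_S^K$ equals $O\cup\{b\}$ with probability $\Psi_{\rm ic}$ and equals $O\cup\{a\}$ otherwise.*

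**Theorem 6.** *Suppose that Assumption 1 holds, and fix either link. For every $C$ there is $\epsilon>0$ such that no algorithm running in time $n^C$ returns, with probability $2/3$, a function $\hat p$ with $\mathbb E|\hat p(x)-\mathbb E[Y\mid x]|\le\epsilon$, for all large $n$, all weights and all input distributions. This holds even if all weights are at most $n$.*

**A level set that polynomials cannot follow.** By (1), the value $\psi_0$ is attained in two different ways. It is attained when both units are saturated, that is, $y_1=y_2=0$. It is also attained on the curve $e^{h_1}=e^{h_2}+1$, across which $\Psi-\psi_0$ changes sign. Substitute

$$h_2=L+s,\qquad h_1=L+s+e^{-L}t.\tag{2}$$

For large $L$, the curve approaches $t=e^{-s}$. No nonzero polynomial vanishes on this limit curve. The next lemma is a real-interval form of an inequality of Coman and Poletsky [8], and we include a direct proof.

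**Lemma 7.** *If $g(s,t)$ has degree at most $d$, where $d\ge2$, then each coefficient of $g$ has magnitude at most $d^{O(d^2)}\max_{0\le s\le1}|g(s,e^{-s})|$.*

We use it to balance the two sides of the curve against every low-degree test. The argument combines the symmetrization of Minsky and Papert [22] with linear programming duality.

For $z\in\{\pm1\}^{2m}$, let $s$ be the fraction of entries equal to $-1$ in the first half of $z$. Let $t$ be twice that fraction in the second half. Define $F(z)=\Psi-\psi_0$ through (2), and write $\chi_A(z)=\prod_{j\in A}z_j$.

**Lemma 8.** *For every $d\ge2$ there are an integer $m$ with $d<m\le d^{O(d^2)}$ and a rational $\beta\in(0,1)$ such that the following holds. For either link and every integer $L\ge\ln m$, some distribution $\mu$ on $\{\pm1\}^{2m}$ satisfies*

1. *$\mu(z)\ge\beta\,4^{-m}$ for every $z$;*
2. *$\mathbb E_\mu[F\chi_A]=0$ whenever $|A|\le d$;*
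3. *$\max|F|\le2e^{-2L}$ and $\mathbb E_\mu|F|\ge e^{-2L}/(60m)$.*

**Hiding the input distribution.** Lemma 8 hides the labels from low-degree tests, but the inputs alone could still reveal the weights. We therefore add *guard* bits, any one of which can saturate both units. Examples with an active guard have label mean exactly $\psi_0$, so we may distribute them freely to disguise $\mu$. Uninformative labels play a related role in the lower bounds of [5].

For the reduction from LPN, it is essential that $\beta$ does not depend on $L$. The input distribution then contains a uniform component of fixed weight, while increasing $L$ makes the label signal as small as we wish. That component can therefore carry the entire signal, one Fourier coefficient at a time.

## 4 DESIGN OF A LEARNER FOR CONTINUOUS TIME

In continuous time, $\pi_A(S)=\mathbb P(I_S^K=A)$ is a rational function of bounded degree in the indicator of $S$, as long as $S\cap A=\emptyset$. Hence $\pi_A-v$ has the sign of a low-degree polynomial for every constant $v$. This excludes a balanced distribution like that of Lemma 8, and it lets us apply boosting on level sets [13, 19].

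**Algorithm 1: learning $\pi_A$ for a set $A$ of size $K$**

**Require:** a mesh $\gamma$ such that $1/\gamma$ is an integer.

1. Start with $\hat\pi_A=0$, and use the label $Y=\mathbf 1[I_S^K=A]$.
2. A *move* chooses a level $v\in\gamma\mathbb Z\cap[0,1]$, a set $U$ of at most $2^{K+1}$ nodes, and a new value $v\pm\gamma\in[0,1]$. It assigns the new value on $\{S:S\cap A=\emptyset,\ \hat\pi_A(S)=v,\ U\subseteq S\}$.
3. With fresh examples, estimate within $\gamma^3/8$ how much each move decreases $\mathbb E(Y-\hat\pi_A)^2$.
4. If some estimate is at least $\gamma^3/4$, apply that move and return to step 3. Otherwise return $\hat\pi_A$.

We run the algorithm for every $A$ and predict the $K$ nodes with the largest scores $\sum_{A\ni u}\hat\pi_A(S)$. If $|S|>n-K$, we predict $V\setminus S$.

**Theorem 9.** *Consider continuous-time diffusion on an unknown strongly connected graph whose edge rates lie in $[1,R]$, with $R$ known. For every seed distribution, this learner, with a suitable $\gamma$, achieves regret $\epsilon$ in time $(nR)^{O(2^K)}\epsilon^{-O(1)}$.*

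Strong connectivity does not explain the contrast with Theorem 3. For $K=5$, adding probability-one edges from $a$ and $b$ to all other nodes makes the hard network strongly connected without changing $I_S^K$.

## 5 CONCLUSION

Under sparse LPN, no efficient procedure learns to predict the first five nodes of an independent cascade for all directed networks and seed distributions. A polynomial guarantee for a predictor such as InfluNet would therefore need further restrictions, and Theorem 9 gives one setting in which such a guarantee is possible.

For $K=1$, the probability that the reported node precedes a given node is $1-e^{-h}$ for a single linear form $h$ in the features $\mathbf 1[u\in S,v\notin S]$, so [18] applies. We leave open the capacities $2$, $3$ and $4$ under a fixed tie-breaking order, the optimal dependence on $\epsilon$, and the cases of undirected networks and independently chosen seeds.

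## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Proposition 2

Round each edge probability down to a multiple of $\epsilon/(4K|E|)$. Coupling the edges shows that the law of $I_S^K$ changes by at most $\epsilon/(4K)$ in total variation. Every expected overlap thus changes by at most $\epsilon/4$, so the optimal predictor of the rounded network has regret at most $\epsilon/2$.

Fix one optimal predictor for each of the at most $(1+4K|E|/\epsilon)^{|E|}$ rounded networks. By Hoeffding's inequality, the stated sample estimates all their expected overlaps within $\epsilon/4$, with probability at least $2/3$. Return the empirically best one. ∎

### A.2 Proof of Proposition 5

The set $O$ consists of $c_1,c_2,g_1,g_2$ and $K-5$ padding nodes. The order puts $O$ first, then $a$, then $b$. Source $i$ has an edge of probability $1-e^{-w_{\ell i}}$ to $g_\ell$, and edges of probability one to $c_1$ and to the padding nodes. The remaining edges are:

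| Edges | Probability |
|---|---|
| $c_1\to c_2,\quad c_1\to g_1,\quad c_1\to g_2$ | $1$ |
| $g_1\to b,\quad c_2\to a$ | $1$ |
| $g_2\to a$ | $1/2$ |

Call $g_\ell$ *early* if it is infected in round 1. These two events are independent, with probabilities $1-y_\ell$.

All of $O$ is infected by round 2, and each of $a,b$ is infected in round 2 or 3. So the first $K-1$ nodes form $O$. The next node is $b$ exactly when $b$ is infected in round 2 and $a$ is not. This has probability

$$(1-y_1)\big(1-\tfrac12(1-y_2)\big)=\Psi_{\rm ic}.$$

For random tie-breaking, omit $c_2$ and use $K-4$ padding nodes. Replace the table by the probability-one edges $c_1\to g_2$, $g_2\to g_1$, $g_2\to a$ and $g_1\to b$. If both $g_\ell$ are early, then $a$ and $b$ tie for the last place. If only $g_1$ is early, round 2 completes exactly the set $O\cup\{b\}$. If $g_1$ is not early, some round completes exactly $O\cup\{a\}$. The probability of $b$ is $(1-y_1)(\frac12(1-y_2)+y_2)=\Psi_{\rm ic}$. ∎

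### A.3 Proof of Lemma 7

Write $g=\sum_{l=0}^dP_l(s)t^l$ and $\delta=\max_{[0,1]}|g(s,e^{-s})|$. Put $M=d(d+1)$ and $\tau=1/(M+2d)$. Let $\Delta$ be the forward difference with step $\tau$. Fix $j$ and consider

$$\phi(s)=e^{js}g(s,e^{-s})=\sum_lP_l(s)e^{(j-l)s}.$$

For $l\ne j$, let $\alpha_l=1-e^{(j-l)\tau}$, so that $|\alpha_l|\ge\tau/2$. The operator $\Delta+\alpha_l$ lowers the degree of the polynomial multiplying $e^{(j-l)s}$. Hence

$$Q(\Delta)=\prod_{l\ne j}(1+\Delta/\alpha_l)^{d+1}$$

annihilates every term of $\phi$ with $l\ne j$. Let $Q^*$ be the degree-$d$ Taylor polynomial of $1/Q$ at zero. Since $\Delta^{d+1}P_j=0$, we have $Q^*(\Delta)Q(\Delta)\phi=P_j$.

The $i$-th coefficients of $Q$ and $Q^*$ have magnitude at most $\binom{M+i}{i}(2/\tau)^i$. So $P_j(s)$ is a linear combination of $\phi(s),\phi(s+\tau),\dots,\phi(s+(M+d)\tau)$ whose coefficients have total magnitude $d^{O(d^2)}$.

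For $s\in\{0,\tau,\dots,d\tau\}$, all these arguments lie in $[0,1]$, where $|\phi|\le e^d\delta$. Thus $|P_j|\le d^{O(d^2)}\delta$ at these $d+1$ points. The Lagrange basis polynomials for these points have coefficients of magnitude at most $(2/\tau)^d$, which proves the lemma. ∎

### A.4 Proof of Lemma 8

Let $m\ge20$. The pair $(s,t)$ ranges over a grid $X\subset[0,1]\times[0,2]$ with steps $1/m$ and $2/m$. Since $e^{-L}\le1/m$, we have $e^L(\exp(e^{-L}t)-1)=t+\vartheta$ with $0\le\vartheta\le4/m$. Using $y_2-y_1-y_1y_2=y_1y_2(e^{h_1}-e^{h_2}-1)$, we obtain

$$\tilde F:=e^{2L}F=\rho\,e^{-s-e^{-L}t}\,(t-e^{-s}+\vartheta).$$

The factor before the parenthesis lies in $[1/30,1]$. In particular, $|\tilde F|\le2$.

Call a grid point *good* if $|t-e^{-s}|\ge5/m$. At a good point, $\tilde F$ has the sign of $t-e^{-s}$, and $|\tilde F|\ge1/(30m)$. For each $s$, at most five points are not good.

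**The good points positively span.** Let $v(s,t)=(s^it^j)_{i+j\le d}$. We claim that, for a suitable $m\le d^{O(d^2)}$, the vectors $\mathrm{sgn}(t-e^{-s})\,v(s,t)$ at good points generate the whole space as a cone.

If not, some nonzero polynomial $g$ of degree at most $d$ satisfies $g\cdot(t-e^{-s})\ge0$ at all good points. Scale its largest coefficient to magnitude one. Its partial derivatives on the rectangle are then bounded by $\Lambda=(d+1)^2d\,2^d$.

For each grid value of $s$, there are good points on both sides of $e^{-s}$ within distance $7/m$. Between them $g(s,\cdot)$ has a zero, so $|g(s,e^{-s})|\le7\Lambda/m$. Consequently $|g(s,e^{-s})|\le9\Lambda/m$ on all of $[0,1]$. This contradicts Lemma 7 once $m$ is a sufficiently large $d^{O(d^2)}$. Fix such an $m>d$.

**The distribution.** For each unit coordinate vector and its negative, fix a representation as a nonnegative rational combination of the generators. These representations do not depend on $L$. Combining them, we express $-\sum_{\omega\in X}\tilde F(\omega)v(\omega)$ as a nonnegative combination of the generators, with coefficients bounded independently of $L$. Dividing each coefficient by $|\tilde F(\omega)|\ge1/(30m)$ gives numbers $r_\omega\ge0$, zero at points that are not good, with

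$$\sum_{\omega\in X}(1+r_\omega)\tilde F(\omega)v(\omega)=0.\tag{3}$$

Moreover, $r_\omega\le r^*$ for an integer $r^*$ that depends only on $d$.

To draw from $\mu$, choose $\omega$ with probability proportional to $1+r_\omega$. Then choose a uniform word $z$ with $(s,t)=\omega$. Property 1 holds with $\beta=1/((m+1)^2(1+r^*))$.

Given the numbers of entries $-1$ in the two halves, the probability that specified entries all equal $-1$ is proportional to a product of falling factorials of those numbers. Hence $\mathbb E[\chi_A\mid s,t]$ is a polynomial of degree at most $|A|$, and (3) gives property 2. Finally, the good points carry at least half of the probability, which gives property 3. ∎

### A.5 The hard instances

Both lower bounds use the following construction. It encodes tuples of indices by indicator coordinates, as in [10].

Take $m,L,F,\mu$ from Lemma 8. A word $z\in\{\pm1\}^J$ now has $2m$ *data* positions, followed by $J-2m$ *guard* positions. Define

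$$\bar F(z)=F(z_{\rm data})\,\mathbf 1[\text{every guard equals }+1].$$

Let $f$ be a probability density with respect to the uniform measure on $\{\pm1\}^J$, to be chosen later. Put $\nu=f\bar F$.

Fix a secret $\zeta\in\{\pm1\}^{J\times N}$. The input $x$ has one constant coordinate and one coordinate for each triple $(j,i,\xi)\in[J]\times[N]\times\{\pm1\}$. An example is described by *indices* $i_1,\dots,i_J$ and *masks* $\xi_1,\dots,\xi_J$. Its nonzero coordinates are the constant one and the triples $(j,i_j,\xi_j)$. Its hidden word is $z_j=\xi_j\zeta_{j,i_j}$.

The constant coordinate has weights $(w_1,w_2)=(L,L)$. A triple with $\xi\zeta_{j,i}=+1$ has weights $(0,0)$. A triple with $\xi\zeta_{j,i}=-1$ has weights

$$(1/m,\,1/m)\ \text{ if } j\le m,\qquad (2e^{-L}/m,\,0)\ \text{ if } m<j\le2m,\qquad(\infty,\infty)\ \text{ if } j>2m.$$

Therefore $\mathbb E[Y\mid x]=\psi_0+\bar F(z)$. We draw the indices as specified in each proof below. We draw $z$ independently of them with density $f$, and this determines the masks. Through Proposition 5, we get an IC network with $2JN+K+2$ nodes and seed sets of size $J+1$.

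**A successful learner finds a correlation.** Let $\Gamma=\mathbb E_{\rm unif}|\nu|$, and let $\epsilon\le\Gamma/4$.

Given a top-$K$ predictor, put $H(x)=\mathbf 1[b\in\hat I]-\mathbf 1[a\in\hat I]$. Its expected overlap at $x$ is at most $K-\frac12+H\bar F$, while the optimum is $K-\frac12+|\bar F|$. Its regret is therefore at least $\Gamma-\mathbb E[H\bar F]$.

Given a function $\hat p$ as in Theorem 6, put $H=\mathrm{sgn}(\hat p-\psi_0)$. Then $|\bar F|-H\bar F\le2|\hat p-\psi_0-\bar F|$ at every input.

In both cases, error at most $\epsilon$ implies

$$\mathbb E\big[H(x)(Y-\psi_0)\big]\ge2\epsilon.\tag{4}$$

### A.6 Proof of Theorems 3 and 6

Fix an integer $C\ge1$, and take $\kappa$ from Assumption 1 for the exponent $C+2$. Apply Lemma 8 with $d=\kappa^2$.

**The distribution.** Give each data position $\kappa-1$ guards of its own. This divides the $J=2m\kappa$ positions into $2m$ blocks of size $\kappa$. Choose an integer $L\ge\ln m$ with

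$$2^{J+2}e^{-2L}\le\beta/6,\tag{5}$$

which is possible because $m$ and $\beta$ do not depend on $L$.

Let $\mathrm{par}(z)\in\{\pm1\}^{2m}$ list the products of the blocks, and set

$$f(z)=4^m\mu(\mathrm{par}(z)).$$

When all guards equal $+1$, we have $\mathrm{par}(z)=z_{\rm data}$. The Fourier coefficients of $\nu$ are therefore

$$\hat\nu(A)=2^{-(J-2m)}\,\mathbb E_\mu[F\chi_{A\cap[2m]}].$$

They vanish outside $\mathcal A=\{A\subseteq[J]:|A|>d\}$. Put $\theta_A=2|\mathcal A|\hat\nu(A)/\beta$. Property 3 and (5) give $|\theta_A|\le1/6$. They also give $\Gamma>0$, and we fix a rational $\epsilon\in(0,\Gamma/4]$.

By property 1,

$$\mu'=\frac{\mu-\frac\beta2\,4^{-m}}{1-\frac\beta2}$$

is a distribution with full support. Let $T_\eta$ be the operator on distributions that flips each coordinate independently with probability $\eta$. It preserves total mass and tends to the identity as $\eta\to0$. We can therefore fix a rational $\eta>0$ such that $\mu''=T_\eta^{-1}\mu'$ is a distribution and $(1-2\eta)^J\ge1/2$.

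All these choices are independent of $N$. We use a secret with $\zeta_{j,i}=\zeta_i$ for every $j$, and indices that are uniform among tuples of $J$ distinct elements of $[N]$.

**Equations of two arities.** We are given $(N+1)^{C+2}$ equations on the variables $\zeta_0,\dots,\zeta_N$. Those that avoid index $0$ are equations of arity $\kappa$ on $[N]$. If $\zeta_0=1$, those whose first index is $0$ are equations of arity $\kappa-1$ on $[N]$. With probability $1-o(1)$, there are $\Omega(N^{C+1})$ equations of each kind.

Every integer exceeding $\kappa^2$ is a sum of terms equal to $\kappa$ or $\kappa-1$. Fix a corresponding partition of each $A\in\mathcal A$ into $n_A\le J$ groups.

**Simulating one example.** Choose branch 1 with probability $1-\beta/2$, and branch 2 otherwise.

1. Draw $q\sim\mu''$. For each block $j$, take a fresh equation of arity $\kappa$, with sign $\ell_j$, and use its indices for the block. Choose the masks of the block uniformly subject to their product being $q_j\ell_j$. Draw $Y$ independently with mean $\psi_0$.

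2. Draw $A$ uniformly from $\mathcal A$. Take a fresh equation for each group of $A$, and use its indices for the group. Choose the remaining indices and all masks uniformly. Let $\ell$ be the product of the signs of these equations and of the masks in $A$. Draw $Y$ with mean
$$\psi_0+\theta_A\,\ell\,(1-2\eta)^{-n_A}.$$
This number lies within $1/3$ of $\psi_0$, so it is a probability.

If the $J$ indices are not distinct, repeat with fresh equations, keeping the branch and the set $A$. A repetition has probability $O(1/N)$ and depends only on the indices. In each branch, the accepted tuple is uniform among tuples of distinct indices.

The probabilities used here are finitely many constants, obtained from rationals by arithmetic and exponentials. They can be computed to $N$ bits in polynomial time, so rounding changes the experiment by $o(1)$ in total variation.

**The simulation has the right law.** Suppose that the equations come from a secret with $\zeta_0=1$, and condition on the indices.

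In branch 1, $\mathrm{par}(z)$ is $q$ with each coordinate flipped independently with probability $\eta$. So it has law $\mu'$, and $z$ is uniform given $\mathrm{par}(z)$.

In branch 2, $z$ is uniform and $\mathbb E[\ell\mid z,A]=(1-2\eta)^{n_A}\chi_A(z)$. Hence $\mathbb E[Y-\psi_0\mid z,A]=\theta_A\chi_A(z)$.

Combining the branches, the density of $z$ is

$$\big(1-\tfrac\beta2\big)4^m\mu'(\mathrm{par}(z))+\tfrac\beta2=f(z),$$

and

$$f(z)\,\mathbb E[Y-\psi_0\mid z]=\frac{\beta}{2|\mathcal A|}\sum_{A\in\mathcal A}\theta_A\chi_A(z)=\nu(z)=f(z)\bar F(z).$$

The simulated examples are thus independent examples from the hard instance.

If the signs of the equations are uniform, then $\ell$ in branch 2 is uniform and independent of $x$. In both branches, $Y$ is then independent of $x$ and has mean $\psi_0$.

**The distinguisher.** Suppose that a learner with running time $n^C$ exists. Since $n=O(N)$, it uses $O(N^C)$ examples, and our equations suffice with probability $1-o(1)$. Run it with its time bound enforced, and form $H$ as in Appendix A.5, setting $H=0$ wherever no valid output is produced. Average $H(x)(Y-\psi_0)$ over $N$ further simulated examples, and accept if the average is at least $\epsilon$.

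With uniform signs, each term has mean zero, so we accept with probability $o(1)$. With a planted secret, $\zeta_0=1$ has probability $1/2$, and the learner then satisfies (4) with probability at least $2/3-o(1)$. We accept with probability at least $1/3-o(1)$. This contradicts Assumption 1.

For the last claim of Theorem 6, replace each infinite weight by $n$. By (1), this changes each label mean by at most $2e^{-n}$. Polynomially many examples then change by $o(1)$ in total variation, and the bound (4) changes by $o(1)$. The same distinguisher works. ∎

### A.7 Proof of Theorem 4

Use the link $\Psi_{\rm ic}$, with $L=\lceil\ln m\rceil$ and only $d+1$ guards in total. Let $\chi_{\rm g}$ be the product of the guards.

**The distribution.** Let $\varphi=4^m\mu$, viewed as a function of the data positions, and let $\varphi_{\le d}$ be its Fourier truncation to degree $d$. The Fourier coefficients of a density have magnitude at most one, so $|\varphi_{\le d}|\le1/\alpha$ for $\alpha=(2m+1)^{-d}$. Define

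$$f=\begin{cases}\alpha\varphi&\text{if }\chi_{\rm g}=1,\\[2pt] 2-\alpha\varphi_{\le d}&\text{if }\chi_{\rm g}=-1.\end{cases}$$

Then $f\ge0$, and

$$f-1=\tfrac\alpha2(\varphi-\varphi_{\le d})+\chi_{\rm g}\Big(\tfrac\alpha2(\varphi+\varphi_{\le d})-1\Big).$$

So $f$ is a density, and $f-1$ has no Fourier terms of degree at most $d$. By Lemma 8, neither does $\nu=\alpha\varphi F\,\mathbf 1[\text{every guard equals }+1]$. The coefficients of both functions have magnitude at most one. For an absolute constant $C_1$, we also have

$$\Gamma=\alpha\,2^{-d-1}\,\mathbb E_\mu|F|\ge e^{-C_1d^3\ln d},\qquad J\le e^{C_1d^3\ln d}.$$

Take the largest $d$ with $e^{-C_1d^3\ln d}\ge4\epsilon$, so that $d=\Theta(D)$. Let $N=\lceil\sqrt n\rceil$. Since $J\le n^{1/3}$, the instance has at most $n$ nodes when $\epsilon_0$ is small. Pad it with sources that are never seeded. Draw the indices independently and uniformly, and let $\zeta$ be uniform in $\{\pm1\}^{J\times N}$.

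**One query.** The following computation is the spectral bound of the pattern matrix method [25]. Let $u$ be $f-1$ or $\nu$, and let $\phi$ be a function of the indices $\mathbf i$ and the masks $\xi$. Write $\hat\phi_{\mathbf i}$ for its Fourier transform in $\xi$. For uniform indices and masks,

$$\mathbb E[u(z)\phi]=\sum_{|A|>d}\hat u(A)\,\mathbb E_{\mathbf i}\Big[\hat\phi_{\mathbf i}(A)\prod_{j\in A}\zeta_{j,i_j}\Big].$$

The monomials in $\zeta$ belonging to distinct pairs $(A,\mathbf i_A)$ are orthonormal. By Jensen's inequality and Parseval's identity, the mean square of this expression over $\zeta$ is

$$\sum_{|A|>d}\hat u(A)^2N^{-|A|}\,\mathbb E_{\mathbf i_A}\Big(\mathbb E[\hat\phi_{\mathbf i}(A)\mid\mathbf i_A]\Big)^2\le N^{-d-1}\,\mathbb E\phi^2.\tag{6}$$

Let the *null law* have uniform indices and masks and an independent fair label. For a query $q(x,Y)$, the difference between its true and null expectations is

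$$\mathbb E\Big[(f(z)-1)\frac{q(x,1)+q(x,0)}2\Big]+\mathbb E\big[\nu(z)\big(q(x,1)-q(x,0)\big)\big].$$

By (6), its root mean square over $\zeta$ is at most $3N^{-(d+1)/2}$. With $\tau=N^{-(d+1)/4}$, its magnitude exceeds $\tau$ with probability at most $9\tau^2$.

**All queries.** Fix the random coins of a learner that makes at most $1/\tau$ queries, and answer them by their null expectations. This fixes its queries and its final function $H$, independently of $\zeta$. Count $H(x)(Y-\frac12)$ as one more query.

With probability at least $1-18\tau>1/2$ over $\zeta$, all answers are valid within tolerance $\tau$, and $\mathbb E[H(x)(Y-\frac12)]\le\tau$. Since $\tau\le n^{-3/8}<2\epsilon$, inequality (4) fails. Averaging over the coins gives a secret on which the learner fails with probability above $1/2$, against the oracle that returns the null expectation whenever it is valid. Finally, $1/\tau\ge n^{(d+1)/8}=n^{\Omega(D)}$. ∎

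### A.8 Proof of Theorem 9

Fix $A$ with $|A|=K$. If $S$ meets $A$, then $\pi_A(S)=\hat\pi_A(S)=0$. Suppose that $S\cap A=\emptyset$.

For $B\subsetneq A$, let $D_B(S)$ be the total rate of the edges leaving $S\cup B$. For $u\in A\setminus B$, let $N_{B,u}(S)$ be the total rate from $S\cup B$ to $u$. Strong connectivity gives $D_B\ge1$. Each of these functions is a polynomial of degree at most two in the indicator of $S$, whose coefficients have total magnitude at most $2n^2R$. Since the delays are memoryless,

$$\pi_A(S)=\sum_{(u_1,\dots,u_K)}\ \prod_{j=1}^K\frac{N_{\{u_1,\dots,u_{j-1}\},u_j}(S)}{D_{\{u_1,\dots,u_{j-1}\}}(S)},$$

where the sum runs over the orderings of $A$.

Let $W=\prod_{B\subsetneq A}D_B\ge1$. For $v\in[0,1]$, the function $W(\pi_A-v)$ is a polynomial of degree at most $2^{K+1}$. Its coefficients have total magnitude at most $M=(K!+1)(2n^2R)^{2^K}$. Hence every family $Z$ of seed sets disjoint from $A$ satisfies

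$$\mathbb E[(\pi_A-v)^2\mathbf 1_Z]\le\mathbb E[W(\pi_A-v)^2\mathbf 1_Z]\le M\max_{|U|\le2^{K+1}}\big|\mathbb E[(Y-v)\mathbf 1_Z\mathbf 1_{U\subseteq S}]\big|.\tag{7}$$

Put $\delta=(\epsilon/(Kn^K))^2$ and $\gamma=1/\lceil M/\delta\rceil$. Suppose that $\mathbb E(\pi_A-\hat\pi_A)^2>\delta$. Let $Z_v$ be the level set of $\hat\pi_A$ among seed sets disjoint from $A$. Write $P_v$ for its probability and $e_v=\mathbb E[(\pi_A-v)^2\mathbf 1_{Z_v}]$.

We have $\sum_v(e_v-\delta P_v/2)>\delta/2$, and there are at most $2/\gamma$ levels. So some level has $e_v\ge\delta P_v/2+\delta\gamma/4$. Take the set $U$ from (7) and move in the direction of its correlation. The new value stays in $[0,1]$, and the squared loss decreases by at least

$$2\gamma e_v/M-\gamma^2P_v\ge\gamma^3/2.$$

As long as all estimates are accurate, Algorithm 1 therefore stops only when $\mathbb E(\pi_A-\hat\pi_A)^2\le\delta$. Each applied move decreases the loss by at least $\gamma^3/8$, so there are at most $8/\gamma^3$ moves. The predictor is evaluated by replaying them. By Hoeffding's inequality and a union bound, all estimates for all $A$ are accurate with probability at least $2/3$, in total time $\mathrm{poly}(n^{2^K},1/\gamma)=(nR)^{O(2^K)}\epsilon^{-O(1)}$.

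The prediction is exact when $|S|>n-K$. Otherwise, the regret at $S$ is at most the total absolute error of the node scores. Therefore

$$\mathrm{Reg}(\hat I)\le K\sum_A\mathbb E|\pi_A-\hat\pi_A|\le Kn^K\sqrt\delta=\epsilon.\qquad∎$$
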